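# Curvature Limits the Circulant Approximation of Kernel Selection Criteria

Claude

*Autonomous unpublished manuscript*

***Abstract*— Replacing a kernel matrix by a multilevel circulant matrix (MCM) allows a kernel selection criterion to be evaluated by the fast Fourier transform. Existing consistency guarantees require inputs close to a flat grid. This article determines the best possible accuracy on a curved space when the levels, the first column, and the ordering of the data are all optimized, without reference to the labels. We consider a Gaussian kernel of small width $h$, regularization proportional to $h^d$, and $l$ inputs spread uniformly over a compact nonflat manifold of dimension $d\ge2$ without boundary. Error is measured in the worst case over bounded labels. For both the regularized empirical error and the in-sample prediction error, the smallest error of any MCM on sufficiently dense inputs is $\Theta(h^{2/3})$. For independent uniform inputs with $d\ge3$ and $lh^d\ge C\log l$, it is $\Theta(h^{2/3}+l^{-1/d}/h)$ with high probability, so the best rate over these widths is $l^{-2/(5d)}$. For $d=2$ the same holds up to logarithms. A one-level circulant matrix attains the upper bounds.**

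***Index Terms*— Approximate consistency, curvature, kernel selection, lower bounds, multilevel circulant matrix.**

## I. Introduction

The performance of a kernel method depends on its kernel, and choosing the kernel means evaluating a criterion for many candidates. A direct evaluation solves a dense linear system of order $l$, the number of samples. If the kernel matrix is replaced by a multilevel circulant matrix (MCM), the fast Fourier transform (FFT) solves the system in $O(l\log l)$ operations.

Ding *et al.* [1] call such a replacement approximately consistent when the approximate criterion approaches the accurate one. They prove consistency of an MCM for inputs close to a flat grid and labels that decay exponentially away from its center. They also apply it, with good results, to data that have no grid structure. This raises the question of how far the guarantee can be extended. There is much freedom to exploit, since the data can be relabeled in $l!$ ways and the number of levels and the first column are arbitrary.

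An MCM has constant row sums, so the input density must be nearly uniform. We show that uniformity is not enough, even on a sphere, and we identify the remaining obstruction as curvature. For a Gaussian kernel of small width $h$, regularization proportional to $h^d$, and worst-case bounded labels, curvature costs $\Theta(h^{2/3})$.

The exponent has a simple explanation. A patch of diameter $r$ can be flattened with relative distortion $r^2$. Cutting the manifold into such patches separates a fraction $h/r$ of the neighboring pairs. The sum is smallest at $r=h^{1/3}$. Our main result is that no MCM does better, although an MCM may come from any finite abelian group and its relabeling need not have any geometric meaning. We also give a matching construction and determine the additional cost of random sampling.

Sections II and III discuss earlier work. Section IV presents the setting and the criteria. Section V gives the lower bounds, Section VI gives the construction, and Section VII concludes. The longer proofs are in the Supplementary Material at the end.

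## II. Related Work

MCM approximation of kernel matrices was introduced by Song and Xu [2]. It has been applied to kernel selection [1], [3] and kernel logistic regression [4]. Periodized kernels give circulant approximations on grids [5], and lattice designs give exactly circulant matrices for periodic kernels [6]. Jain and Haupt [7] showed that most rectangular matrices are far from partial circulant matrices. We know of no earlier lower bound for kernel criteria that allows every relabeling and every MCM.

The closest geometric results are qualitative. Using a theorem of Turing [8], Gelander [9] showed that a compact manifold that is a limit of finite homogeneous metric spaces must be a torus. Benjamini, Finucane, and Tessera [10] studied such limits for transitive graphs. These results cover nonabelian groups, but they concern uniform approximation of distances. Our error is an average, so the manifold may be cut, and the error does tend to zero with $h$. The question is its rate.

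## III. Relations to Previous Works

The two criteria and the notion of approximate consistency come from [1]. Our setting differs in two ways. First, we optimize over all MCMs and relabelings. Second, we allow all bounded labels. The decay condition in [1] keeps $\|\boldsymbol y\|^2$ bounded, so that the regularized empirical error itself tends to zero.

Several tools are borrowed. Lemma 1 uses the Combes–Thomas argument [11]. We handle the cut norm by Grothendieck's inequality, as in [12], and squaring a kernel to expose its geometry is familiar from graph limits [13]. The quadratic distortion of small maps is classical [14], as is the dissection of parallelepipeds by translations [15]. The last step of our rigidity argument uses the braid lemma of Riemannian geometry.

## IV. Kernel Selection Criteria

Let $\mathcal M\subset\mathbb R^D$ be a compact connected smooth manifold without boundary, of dimension $d\ge2$, scaled to have volume one. Its volume measure is $\nu$ and its geodesic distance is $\rho$. We call $\mathcal M$ *curved* if its curvature tensor is not identically zero.

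The inputs are $x_1,\dots,x_l\in\mathcal M$, with empirical measure $\nu_l$. Let $w$ be the Wasserstein-1 distance between $\nu_l$ and $\nu$, and let $\eta=l^{-1/d}$. Comparing volumes gives $w\ge c\eta$. Put
$$\kappa_h(x,x')=e^{-\|x-x'\|^2/2h^2},\qquad k=h^{-d}\kappa_h,\qquad \mathbf K=[\kappa_h(x_i,x_j)].$$
The regularization parameter is $\mu=\theta h^d$ for a fixed $\theta>0$. This is the order of the largest eigenvalue of $\mathbf K/l$.

*Assumption 1:* Every Euclidean ball of radius $s\ge h$ contains at most $\Lambda ls^d$ inputs.

Constants $c,C>0$ may depend on $\mathcal M,\Lambda,\theta$, and the noise level $\sigma$. The threshold $h_0$ depends only on $\mathcal M$.

Write $\mathbf A=\mathbf K/(lh^d)$, $\mathbf B=\mathbf I+\mathbf A/\theta$, and $\mathbf R=\mathbf B^{-1}=\mu l(\mathbf K+\mu l\mathbf I)^{-1}$. The criteria of [1] are
$$\mathcal C_{\rm ree}(\mathbf K;\boldsymbol y)=\tfrac1l\boldsymbol y^{\rm T}\mathbf R\boldsymbol y,\qquad 
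\mathcal C_{\rm ipe}(\mathbf K;\boldsymbol y)=\tfrac1l\boldsymbol y^{\rm T}\mathbf R^2\boldsymbol y+\tfrac{\sigma^2}l\operatorname{trace}(\mathbf I-\mathbf R)^2 .$$
Throughout, $\mathcal C$ denotes either one.

We collect some standard estimates. For $m\in\{\nu,\nu_l\}$, $a,a'\in\mathbb R^D$, and $\beta>0$, summing over shells gives
$$\int h^{-d}e^{-\beta\|a-z\|/h}\,dm(z)\le C_\beta,\qquad \int|k(a,z)-k(a',z)|\,dm(z)\le \frac{C\|a-a'\|}h. \tag{1}$$
Since $\nu$ has no atoms, $\mathcal M$ has a Borel partition into sets $W_i$ of volume $1/l$ with $\int\|z-\bar z\|\,d\nu\le2w$, where $\bar z=x_i$ for $z\in W_i$. Changing one argument at a time in (1) gives
$$\iint|k(\bar z,\bar z')-k(z,z')|\,d\nu\,d\nu\le Cw/h. \tag{2}$$
We have $\|x-x'\|\le\rho\le C\|x-x'\|$ and $\rho^2=\|x-x'\|^2+O(\rho^4)$. Gaussian integration in normal coordinates gives, uniformly,
$$\int k(x,z)\,d\nu(z)=(2\pi)^{d/2}+O(h),\qquad h^d(k\circ k)(x,x')=\pi^{d/2}e^{-\rho(x,x')^2/4h^2}+O(h), \tag{3}$$
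where $\circ$ denotes composition of integral kernels.

Let $\|\cdot\|_\infty$ be the maximum absolute row sum, and define the cut norms
$$\|\mathbf X\|_\square=\frac1l\max_{u,v\in[-1,1]^l}u^{\rm T}\mathbf Xv,\qquad \|f\|_\square=\sup_{|u|,|v|\le1}\iint f(x,z)u(x)v(z)\,d\nu\,d\nu .$$
Grothendieck's inequality [12] states that, for a Hilbert-space-valued function $v$,
$$\int\Big\|\int f(x,z)v(z)\,d\nu(z)\Big\|\,d\nu(x)\le C\|f\|_\square\sup_z\|v(z)\|. \tag{4}$$
Its matrix form is $\frac1l\sum_i\|\sum_jX_{ij}v_j\|\le C\|\mathbf X\|_\square\max_j\|v_j\|$.

*Lemma 1:* For any finite or countable family of Euclidean points satisfying Assumption 1, we have $\|\mathbf B\|_\infty\le C$, $\|e^{-s\mathbf B}\|_\infty\le Ce^{-s/2}$ for $s\ge0$, and $\|\mathbf R\|_\infty\le C$.

## V. Approximate Consistency

*Definition 1:* A *relabeled MCM* is a symmetric matrix $\mathbf U=[u(g_i-g_j)]$, where $i\mapsto g_i$ is any bijection onto a group $G=\mathbb Z_{m_0}\times\dots\times\mathbb Z_{m_{p-1}}$ and $\mathbf U+\mu l\mathbf I$ is invertible. Its error and the optimal error are
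$$\Delta(\mathbf U)=\sup_{\boldsymbol y\in[-1,1]^l}|\mathcal C(\mathbf K;\boldsymbol y)-\mathcal C(\mathbf U;\boldsymbol y)|,\qquad \Delta^*=\inf_{\mathbf U}\Delta(\mathbf U).$$

The matrix $\mathbf U$ may depend on the inputs, $h$, and $\mu$ in any way. As in [1], it does not depend on the labels.

Identify the indices with $G$, and write $\mathbf X^t=[X_{i+t,j+t}]$. The next lemma shows that an accurate MCM makes every translation an approximate symmetry of the kernel.

*Lemma 2:* Under Assumption 1, $\|\mathbf A-\mathbf A^t\|_\square\le C\Delta(\mathbf U)$ for all $t\in G$.

*Proof:* Since $\mathbf U^t=\mathbf U$ and the label set is invariant under permutations, $|\mathcal C(\mathbf K;\boldsymbol y)-\mathcal C(\mathbf K^t;\boldsymbol y)|\le2\Delta(\mathbf U)$. The trace terms of $\mathbf K$ and $\mathbf K^t$ agree. Polarization gives
$$\|\mathbf R^q-(\mathbf R^t)^q\|_\square\le4\Delta(\mathbf U),$$
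with $q=1$ for $\mathcal C_{\rm ree}$ and $q=2$ for $\mathcal C_{\rm ipe}$. Multiplying on either side by a symmetric matrix $\mathbf X$ increases the cut norm by a factor of at most $\|\mathbf X\|_\infty$. Hence
$$\mathbf E=\mathbf B^q-(\mathbf B^t)^q=\mathbf B^q\big((\mathbf R^t)^q-\mathbf R^q\big)(\mathbf B^t)^q$$
has cut norm at most $C\Delta(\mathbf U)$. This settles $q=1$. For $q=2$, the matrix $\mathbf Y=\mathbf B-\mathbf B^t$ solves $\mathbf B\mathbf Y+\mathbf Y\mathbf B^t=\mathbf E$. Thus $\mathbf Y=\int_0^\infty e^{-s\mathbf B}\mathbf Ee^{-s\mathbf B^t}ds$, and Lemma 1 applies. ■

### A. Effect of Curvature

The main step is a statement about group laws on $\mathcal M$. No continuity is assumed.

*Proposition 1:* Let $\mathcal M$ be curved. There are $c,h_0>0$, depending only on $\mathcal M$, with the following property. Let $\oplus$ be a Borel abelian group law on $\mathcal M$ whose translations and inversion preserve $\nu$, and put $k^t(z,z')=k(z\oplus t,z'\oplus t)$. Then, for $h\le h_0$,
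$$\sup_{t\in\mathcal M}\|k-k^t\|_\square\ge ch^{2/3}.$$

*Theorem 1:* If $\mathcal M$ is curved, $h\le h_0$, and Assumption 1 holds, then
$$\Delta^*\ge ch^{2/3}-Cw/h .$$

*Proof:* Fix $\mathbf U$, with group $G$. By the isomorphism theorem for atomless measures [16, Th. 17.41], there is a Borel bijection from $W_i$ to the circle $\mathbb T$ that carries $l\nu$ to Haar measure. These bijections identify $\mathcal M$ with $G\times\mathbb T$ and give a group law as in Proposition 1. Translation by $t=(g,\tau)$ maps $W_i$ onto $W_{i+g}$. By (2) and Lemma 2,
$$\|k-k^t\|_\square\le\|\mathbf A-\mathbf A^g\|_\square+Cw/h\le C\Delta(\mathbf U)+Cw/h .$$
Proposition 1 completes the proof. ■

Fix $h\le h_0$ and $\mu$, and let $l\to\infty$ with $w\to0$ under Assumption 1. Then $\Delta^*$ stays bounded away from zero, so no MCM scheme is strongly approximately consistent uniformly over bounded labels. The curvature hypothesis cannot be dropped: for a regular grid on a product of circles, $\mathbf K$ is itself an MCM.

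### B. Effect of Random Sampling

Random inputs cause a second obstruction. Some inputs have unusually close neighbors, whereas all elements of a group look alike. Let $\lambda_l=1$ for $d\ge3$ and $\lambda_l=\sqrt{\log l}$ for $d=2$.

*Theorem 2:* Let the inputs be independent with law $\nu$. There is a constant $C_0$ such that, with probability tending to one, the following hold simultaneously for
$$C_0(\log l/l)^{1/d}\le h\le h_0. \tag{5}$$
Assumption 1 is satisfied with $\Lambda$ depending only on $\mathcal M$, we have $w\le C\lambda_l\eta$, and
$$\Delta^*\ge c\eta/h .$$

## VI. Approximate Kernel Selection Algorithm

To match Theorem 1, we cut the manifold into pieces and pack them into a flat strip. Both the wasted volume and the distortion must be $O(r^2)$, with a total cut area of only $O(1/r)$.

*Proposition 2:* For all sufficiently small $r$, there are finitely many disjoint Borel pieces in $\mathcal M$ and a volume-preserving injection $\Phi$ from their union into $\Sigma=[0,r)^{d-1}\times[0,r^{1-d})$ such that:

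1. the pieces cover volume at least $1-Cr^2$;
2. $\|\Phi z-\Phi z'\|=(1+O(r^2))\|z-z'\|$ for $z,z'$ in the same piece;
3. if $b(z)$ is the distance from $z$ to the complement of its piece in $\mathcal M$, then $\nu\{b\le s\}\le Cs/r$ for all $s>0$.

For an integer $n$ and $\zeta\in\mathbb Z^d$, put $\operatorname{ind}(\zeta)=\zeta_1+n\zeta_2+\dots+n^{d-1}\zeta_d$. For $0\le g<l$, let $\zeta^{(g)}$ be the point of $\{0,\dots,n-1\}^{d-1}\times\mathbb Z_{\ge0}$ with index $g$, and let $Y_g=\eta(\zeta^{(g)}+[0,1)^d)$.

---
**Algorithm 1** Construction of a Relabeled Circulant Matrix

**Input:** $\mathcal M$, the inputs, and $h\ge\eta$. **Output:** $\mathbf U$.

1. Set $n=\lceil h^{1/3}/\eta\rceil$ and $r=n\eta$. Take $\Phi$ from Proposition 2.
2. Put $\gamma(z)=\min\{1,\|z-\bar z\|/h+e^{-b(z)/h}\}$. Let $\gamma_{ig}$ be its mean over $S_{ig}=W_i\cap\Phi^{-1}(Y_g)$, with $\gamma_{ig}=1$ if this set is null.
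3. Choose a bijection $i\mapsto g_i\in\mathbb Z_l$ minimizing $\sum_i\gamma_{ig_i}$.
4. Set $u(g)=\sum_{\zeta\in\mathbb Z^d:\ \operatorname{ind}(\zeta)\equiv g\ ({\rm mod}\ l)}e^{-\eta^2\|\zeta\|^2/2h^2}$.
5. **Return** $\mathbf U=[u(g_i-g_j)]$.

---

Once $\mathbf U$ is available, either criterion costs $O(l\log l)$ by the FFT. We make no claim about the cost of finding the relabeling.

*Theorem 3:* If $h\le h_0$ and Assumption 1 holds, some positive semidefinite one-level relabeled circulant matrix satisfies
$$\Delta(\mathbf U)\le C(h^{2/3}+w/h).$$

*Proof:* Put $\varepsilon=h^{2/3}+w/h$. If $\eta>h$, then $\varepsilon\ge c$ and $\mathbf U=0$ suffices. Otherwise use Algorithm 1. Its output is positive semidefinite by Poisson summation, and $r^2\asymp h/r\asymp h^{2/3}$.

The cubes $Y_g$ cover $\Sigma$ except for part of one layer, of volume at most $\eta$. Hence $[l\nu(S_{ig})]$ is doubly substochastic, with total mass at least $l(1-C\varepsilon)$. Property 3 gives $\int\gamma\,d\nu\le2w/h+Ch/r$. Complete this matrix to a doubly stochastic one. Birkhoff's theorem then shows that $\gamma_i=\gamma_{ig_i}$ satisfies $\sum_i\gamma_i\le Cl\varepsilon$.

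Call $i$ good if $\gamma_i<1$, and in that case choose $z_i\in S_{ig_i}$ with $\gamma(z_i)\le\gamma_i$. If $i,j$ are good and $z_i,z_j$ lie in the same piece, put
$$s'=\eta\|\zeta^{(g_i)}-\zeta^{(g_j)}\|/h,\qquad H_{ij}=e^{-s'^2/2}.$$
Otherwise put $H_{ij}=0$. Then $0\le H_{ij}\le U_{ij}$. With $s=\|x_i-x_j\|/h$, we claim
$$|K_{ij}-H_{ij}|\le C(\gamma_i+\gamma_j+\varepsilon)e^{-s}. \tag{6}$$
There are three cases.

- If an index is not good, (6) is immediate.
- If $z_i,z_j$ lie in different pieces, then $s\ge b(z_i)/h-2$, so $K_{ij}\le Ce^{-2s}\le C\gamma_ie^{-s}$.
- If they lie in the same piece, property 2 gives $|s-s'|\le C(\gamma_i+\gamma_j+\varepsilon(1+s))$ and $s'\ge s/2-C$. The mean value theorem gives (6).

By (1) and (6), $\sum|K_{ij}-H_{ij}|\le C\varepsilon l^2h^d$. Both $\sum K_{ij}$ and $\sum U_{ij}$ equal $l^2h^d((2\pi)^{d/2}+O(\varepsilon))$, the first by (2) and (3) and the second as a Riemann sum. Since $\mathbf U-\mathbf H$ is entrywise nonnegative, it follows that
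$$\sum_{i,j}|K_{ij}-U_{ij}|\le C\varepsilon l^2h^d. \tag{7}$$

Define $\mathbf B_U,\mathbf R_U$ from $\mathbf U$ as in Section IV. The matrix $\mathbf U$ acts on $\boldsymbol y$ as the kernel matrix of the lattice $\eta\mathbb Z^d$ acts on the periodic sequence $\boldsymbol y\circ\operatorname{ind}$. Lemma 1 for this lattice gives $\|\mathbf R_U\|_\infty\le C$. Now
$$\mathbf R-\mathbf R_U=\mathbf R(\mathbf B_U-\mathbf B)\mathbf R_U,\qquad \mathbf R^2-\mathbf R_U^2=\mathbf R(\mathbf R-\mathbf R_U)+(\mathbf R-\mathbf R_U)\mathbf R_U .$$
By (7), the absolute entries of each difference sum to at most $Cl\varepsilon$. This bounds both the quadratic forms and the traces. ■

Theorems 1 and 3 give $\Delta^*\asymp h^{2/3}$ on a curved manifold when $w\le ch^{5/3}$. For random inputs we obtain the following.

*Corollary 1:* Let $\mathcal M$ be curved and the inputs independent with law $\nu$. With probability tending to one, for all $h$ in (5),
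$$c\Big(\frac{h^{2/3}}{\lambda_l}+\frac{l^{-1/d}}h\Big)\le\Delta^*\le C\Big(h^{2/3}+\lambda_l\frac{l^{-1/d}}h\Big).$$
For $d\ge3$, the minimum of $\Delta^*$ over these widths is $\Theta(l^{-2/(5d)})$, attained at $h\asymp l^{-3/(5d)}$.

*Proof:* Theorems 1 and 2 give $h^{2/3}\le C\Delta^*+C\lambda_l\eta/h\le C\lambda_l\Delta^*$. Combine this with Theorems 2 and 3. ■

## VII. Conclusion

We determined the best accuracy of MCM approximation for two kernel selection criteria, for Gaussian kernels with $\mu=\theta h^d$ and uniformly spread inputs on a curved compact manifold. Curvature costs $h^{2/3}$, random sampling costs $l^{-1/d}/h$, and additional levels improve neither order. For random inputs on surfaces, a factor $\sqrt{\log l}$ remains in the bounds.

The lower bounds concern criterion values for worst-case labels. They do not say that a wrong kernel is selected on a particular data set. We have not optimized the dependence on $\theta$, and we do not know whether nonabelian finite groups can improve the exponent $2/3$.

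## Supplementary Material

### A. Proof of Lemma 1

The bound on $\mathbf B$ is (1). Fix an index $i$ and $\beta\in(0,1]$, and let $\boldsymbol\Omega=\operatorname{diag}(e^{-\beta\|x_j-x_i\|/h})_j$. The $(j,j')$ entry of $\boldsymbol\Omega\mathbf A\boldsymbol\Omega^{-1}-\mathbf A$ has absolute value at most $A_{jj'}(e^{\beta\|x_j-x_{j'}\|/h}-1)$. By Schur's test, this matrix has spectral norm at most $C\beta$. Choose $\beta$ so that $C\beta\le\theta/4$.

Since $\mathbf A\succeq0$, we obtain $\|\boldsymbol\Omega e^{-s\mathbf A/\theta}\boldsymbol\Omega^{-1}\|_2\le e^{s/4}$. For $\boldsymbol y$ with entries in $[-1,1]$, (1) gives
$$|(\mathbf Ae^{-s\mathbf A/\theta}\boldsymbol y)_i|\le\|\mathbf A_{i\cdot}\boldsymbol\Omega^{-1}\|_2\,e^{s/4}\,\|\boldsymbol\Omega\boldsymbol y\|_2\le C(lh^d)^{-1/2}e^{s/4}(lh^d)^{1/2}.$$
Integrating in $s$ yields $\|e^{-s\mathbf A/\theta}\|_\infty\le Ce^{s/4}$. Finally, $e^{-s\mathbf B}=e^{-s}e^{-s\mathbf A/\theta}$ and $\mathbf R=\int_0^\infty e^{-s\mathbf B}ds$. ■

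### B. Proof of Proposition 1

Suppose the statement fails. Then there are a sequence $h\to0$ and group laws, which may vary with $h$, such that
$$\delta:=\sup_t\|k-k^t\|_\square=o(r^2),\qquad r:=h^{1/3}.$$
Write $\rho^t(z,z')=\rho(z\oplus t,z'\oplus t)$. We construct a configuration of points that is incompatible with curvature.

**Step 1: Translations nearly preserve distances at scale $h$.** Let $f=k-k^t$. Apply (4) with $v(z)=k^t(z,\cdot)\in L^2(\nu)$, whose norm is $O(h^{-d/2})$. Cauchy–Schwarz on balls of radius $h$ then gives
$$\iint_{\rho\le h}|f\circ k^t|\le C\delta .$$
The same bound holds for $f\circ k$, and hence for its transpose $k\circ f$. Since $k\circ k-(k\circ k)^t=k\circ f+f\circ k^t$, (3) gives, uniformly in $t$,
$$h^{-d}\iint_{\rho\le h}\big|e^{-\rho^2/4h^2}-e^{-(\rho^t)^2/4h^2}\big|\le C(\delta+h)=o(r^2). \tag{8}$$

**Step 2: They nearly preserve distances at scale $r$.** For fixed $L\ge1$ and $\epsilon\in(0,1)$, we claim
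$$\sup_t\ (\nu\otimes\nu)\{\min(\rho,\rho^t)\le Lr,\ |\rho^t-\rho|>\epsilon h\}=o(r^d). \tag{9}$$
It suffices to treat the pairs with $\rho\le Lr$ and $\rho^t>\rho+\epsilon h$. The remaining pairs form a translate of the corresponding set for the inverse of $t$.

Fix $\beta>0$. Pairs with $\rho\le\beta r$ have measure $O(\beta^dr^d)$. Write each other pair as $(x,\exp_xv)$ with $\beta r<\|v\|\le Lr$. Put $N=\lceil Lr/h\rceil=O(r^{-2})$ and $z_j=\exp_x(jv/N)$, and define
$$D_j=\min\{1,\ |\rho^t(z_j,z_{j+1})-\rho(z_j,z_{j+1})|/h\},\qquad 0\le j<N .$$
Each step has length between $\beta h/2L$ and $h$. Therefore $D_j$ is at most a constant, depending on $\beta$ and $L$, times the integrand of (8) at $(z_j,z_{j+1})$.

The geodesic flow preserves the measure $d\nu(x)\,dv$. Hence the image of $r^{-d}\nu\otimes\nu$, restricted to our pairs, under the map to $(z_j,z_{j+1})$ is at most $Ch^{-d}\nu\otimes\nu$. By (8),
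$$r^{-d}\iint\sum_jD_j=N\cdot o(r^2)=o(1).$$
So $\sum_jD_j\le\epsilon$ outside a set of measure $o(r^d)$. When this holds, no truncation in $D_j$ is active, and the triangle inequality gives $\rho^t\le\rho+\epsilon h$. Since $\beta$ was arbitrary, (9) follows.

**Step 3: A cube of points.** Let $m=\binom{d+2}2+1$. Choose $o$ with law $\nu$. Given $o$, choose $g_1,\dots,g_m$ independently so that $o\oplus g_i$ is uniform on the geodesic ball $B(o,r)$. Choose $x$ with law $\nu$, independently of these. Write $a\cdot g$ for an integer combination in the group, and set
$$p_a=x\oplus a\cdot g,\qquad a\in\{0,1\}^m .$$

For $a\ne b$, consider the triple
$$\big(o,\ \ o\oplus(b-a)\cdot g,\ \ t=p_a\ominus o\big).$$
Its density with respect to $\nu^{\otimes3}$ is $O(r^{-d})$. Indeed, $t$ is uniform and independent of $(o,g)$, and $b-a$ has an entry $\pm1$. Translation by $t$ sends the first two points to $p_a,p_b$.

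Apply (9) first with $b-a=e_i$ and $L=1$. With probability tending to one, all edges of the cube have length at most $2r$, so its diameter is at most $2mr$. A second application, with $L=2m$, shows that in probability
$$\rho(p_a,p_b)=\rho(o,o\oplus(b-a)\cdot g)+o(r^3)\quad\text{for all }a,b. \tag{10}$$
The leading term depends only on $a-b$.

We also need the cube to be in general position. Let $Q_x(u,v)=\langle \mathrm{Rm}_x(u,v)v,u\rangle$ be the curvature form, for which
$$\rho(\exp_xu,\exp_xv)^2=\|u-v\|^2-\tfrac13Q_x(u,v)+O\big((\|u\|+\|v\|)^5\big). \tag{11}$$
Let $\widetilde Q_x(u,u';v,v')$ be its polarization, symmetric in $u,u'$ and in $v,v'$. Define
$$Z_x(u_1,u_2,u_3,u_4)=\widetilde Q_x(u_1,u_2;u_3,u_4)-\widetilde Q_x(u_1,u_3;u_2,u_4).$$
Expanding $Q_x(u+sv,u+sv)=0$ to second order in $s$ gives $\widetilde Q_x(u,v;u,v)=-\frac12Q_x(u,v)$. Thus $Z_x(u,u,v,v)=\frac32Q_x(u,v)$, and $Z_x$ is a nonzero polynomial wherever the curvature is nonzero.

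Fix a small closed ball in $\mathcal M$ on which $Q_x\ne0$, with a smooth orthonormal frame. For $x$ in this ball, put
$$p(a)=r^{-1}\exp_x^{-1}p_a\in\mathbb R^d,\qquad u_i=p(e_i).$$
Call $(x,u_1,\dots,u_m)$ *generic* if:

- (G1) for each $i$, no nonzero polynomial of degree at most two vanishes on $\{u_j:j\ne i\}$;
- (G2) any $d$ of the $u_j$ are linearly independent;
- (G3) $Z_x(u_1,u_2,u_3,u_4)\ne0$.

The nongeneric configurations form a closed null set. Given $(o,x)$, the points $p_{e_i}$ are independent with density $O(r^{-d})$. Hence $(x,u_1,\dots,u_m)$ has bounded density on the event that all $\|u_i\|\le2$, and it lies in a fixed compact set of generic configurations with probability bounded away from zero.

We can therefore choose a deterministic sequence of cubes satisfying (10) and pass to a subsequence with $x\to x^*$, $p\to p^*$, and a generic limit $(x^*,u^*)$. By (10) and (11), there are functions $\psi$, varying along the sequence, such that
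$$\|p(a)-p(b)\|^2-\tfrac{r^2}3Q_x(p(a),p(b))=\psi(a-b)+o(r^2). \tag{12}$$

**Step 4: The limit is a parallelepiped.** By (12), $\|p^*(a)-p^*(b)\|$ depends only on $a-b$. Fix $i$. The map $p^*(a)\mapsto p^*(a+e_i)$, for $a_i=0$, preserves distances. It therefore extends to an isometry $z\mapsto Oz+u_i^*$ of $\mathbb R^d$.

This isometry moves each of these points by the same distance $\|u_i^*\|$. So the polynomial $\|(O-I)z+u_i^*\|^2-\|u_i^*\|^2$ vanishes at $u_j^*$ for all $j\ne i$. By (G1), $O=I$. It follows that $p^*(a)=a\cdot u^*:=\sum_ia_iu_i^*$.

**Step 5: The first-order correction is impossible.** Write $p(a)=a\cdot u+\xi(a)$. Then $\xi\to0$ and $\xi(0)=\xi(e_i)=0$. Let $\tau=\max\{r^2,\max_a\|\xi(a)\|\}$. Along a subsequence, $\xi/\tau\to X$ and $r^2/\tau\to\alpha$, where
$$\max\{\alpha,\max_a\|X(a)\|\}=1. \tag{13}$$
Subtract $\|(a-b)\cdot u\|^2$ from (12), divide by $\tau$, and take the limit. Dropping the stars, we find that
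$$F(a,b)=2\langle(a-b)\cdot u,\ X(a)-X(b)\rangle-\tfrac\alpha3Q_x(a\cdot u,b\cdot u)$$
depends only on $a-b$.

For $s\in\{0,1\}^4$, consider the two pairs
$$a=s_1e_1+s_2e_2,\qquad b=s_3e_3+s_4e_4,$$
$$a'=s_1e_1+e_2+(1-s_3)e_3,\qquad b'=(1-s_2)e_2+e_3+s_4e_4 .$$
They have the same difference, so $F(a,b)=F(a',b')$. Multiply by $(-1)^{s_1+s_2+s_3+s_4}$ and sum over $s$.

In each pair, the first vertex depends on two of the four variables and the second on the other two. Each term involving $X$ is constant or affine in one of these two groups of variables, so its alternating sum vanishes. The alternating sums of $Q_x$ are $4\widetilde Q_x(u_1,u_2;u_3,u_4)$ and $4\widetilde Q_x(u_1,u_3;u_2,u_4)$. Therefore $\alpha Z_x(u_1,u_2,u_3,u_4)=0$, and (G3) gives $\alpha=0$.

Now put $V_i(a)=X(a+e_i)-X(a)$ for $a_i=0$. The identity $F(a+e_i,b+e_i)=F(a,b)$ becomes
$$\langle(a-b)\cdot u,\ V_i(a)-V_i(b)\rangle=0 .$$
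Since $V_i(0)=0$, taking $b=0$ gives $\langle a\cdot u,V_i(a)\rangle=0$, and hence
$$\langle b\cdot u,V_i(a)\rangle=-\langle a\cdot u,V_i(b)\rangle. \tag{14}$$
For distinct $i,j,n$, the array
$$T_{ijn}=\langle X(e_i+e_j),u_n\rangle=\langle V_i(e_j),u_n\rangle$$
is symmetric in $i,j$. By (14), it is antisymmetric in $j,n$. Alternating the two exchanges three times gives $T_{ijn}=-T_{ijn}$. By (G2), $V_i(e_j)=0$.

Taking $b=e_j$ in (14) and using (G2) again gives $V_i\equiv0$ for every $i$. Thus $X\equiv0$. Together with $\alpha=0$, this contradicts (13). ■

### C. Proof of Theorem 2

The following events hold with probability tending to one.

- (a) For all $h$ in (5), Assumption 1 holds, and every ball of radius $h/4$ centered on $\mathcal M$ contains at least $clh^d$ inputs. This follows from Chernoff's bound and a union bound over a net, if $C_0$ is large.
- (b) $w\le C\lambda_l\eta$. The expectation has this order by [17] for $d\ge3$ and by [18] for $d=2$. McDiarmid's inequality gives the concentration.
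- (c) For a small constant $c_1\le1$, at least half the inputs have no other input within distance $c_1\eta$. Each input fails with probability $O(c_1^d)$. By a packing argument, moving one input changes the count by $O(1)$, so McDiarmid's inequality applies.
- (d) For any fixed $\beta\in(0,1)$, there are at least $c_\beta l$ disjoint pairs of inputs at distance at most $\beta\eta$. Indeed, $\mathcal M$ contains $\Omega(l)$ disjoint balls of diameter $\beta\eta$, each holding two or more inputs with probability bounded below. The number that do so again has bounded differences.

Fix $\mathbf U$. Let $\varphi$ be the feature map of $\kappa_h$, and put $\omega(x,x')=\min\{1,\|x-x'\|/h\}$. Then $\|\varphi(x)\|=1$ and $\|\varphi(x)-\varphi(x')\|\le\sqrt2\,\omega(x,x')$. For $t\in G$, define
$$m_t(x)=\frac1l\sum_jk(x,x_j)\varphi(x_{j+t}).$$
By (1), each $m_t$ is $(C/h)$-Lipschitz. Moreover,
$$m_t(x_i)-m_0(x_{i+t})=\sum_j(\mathbf A-\mathbf A^t)_{ij}\varphi(x_{j+t}).$$
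Denote the norm of this vector by $E_{it}$. By (4) and Lemma 2, $\sum_iE_{it}\le Cl\Delta(\mathbf U)$.

We next bound increments of $m_0$ from below. For distinct $x,x'\in\mathcal M$, extend a shortest geodesic from $x'$ through $x$ by length $h$, ending at $z_0$. Suppose $\|z-z_0\|\le h/4$, so that $\|z-x\|\le5h/4$.

- If $\|x-x'\|\le4h$, the geodesic is nearly straight for small $h$, and $\langle z-x,x-x'\rangle\ge h\|x-x'\|/2$.
- Otherwise, $\|z-x'\|\ge11h/4$.

In both cases $\kappa_h(x,z)-\kappa_h(x',z)\ge c\,\omega(x,x')$. By (a),
$$\langle m_0(x)-m_0(x'),\varphi(x)-\varphi(x')\rangle=\frac1{lh^d}\sum_j\big(\kappa_h(x,x_j)-\kappa_h(x',x_j)\big)^2\ge c\,\omega(x,x')^2 .$$
Hence $\|m_0(x)-m_0(x')\|\ge c\,\omega(x,x')$.

For a pair $(i,i')$ from (d), these estimates give
$$c\,\omega(x_{i+t},x_{i'+t})\le C\beta\eta/h+E_{it}+E_{i't}.$$
Average over $t$ and over the disjoint pairs. The index $i+t$ is uniform and differs from $i'+t$, so (c) yields
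$$c'\eta/h\le C\beta\eta/h+C\Delta(\mathbf U)/c_\beta ,$$
where $c'$ and $C$ do not depend on $\beta$. A sufficiently small fixed $\beta$ completes the proof. ■

### D. Proof of Proposition 2

**Cells and charts.** The manifold has a finite smooth triangulation [19]. Each simplex is a union of $d+1$ smoothly embedded cubes: the part where the first barycentric coordinate is largest is parametrized by $s\mapsto(1,s)/(1+\sum s_j)$, $s\in[0,1]^d$. Subdivide each cube into $n_0^d$ cells, where $n_0=\lceil1/r\rceil$. There are $O(r^{-d})$ cells in total.

For each cell, take normal coordinates $v$ at a corner. Their volume density satisfies $J=1+O(\|v\|^2)$ and $\nabla J=O(\|v\|)$. Replace $v_1$ by $\int_0^{v_1}J(s,v_2,\dots,v_d)\,ds$. The resulting chart preserves volume and distorts distances within the cell by a factor $1+O(r^2)$.

By Taylor's theorem, the cell appears in this chart as $rL(\mathcal D)$, where $L$ lies in a fixed compact set of invertible matrices and
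$$\mathcal D=(\mathrm{id}+f)([0,1]^d),\qquad \|f\|_{C^1}=O(r).$$
From now on we only cut and translate, so property 2 holds. Linear maps take translations to translations, so we may begin by working with $\mathcal D$.

**Leveling the faces.** Extend $f$ to $\mathbb R^d$ with the same sup-norm and Lipschitz bounds. The inverse of $\mathrm{id}+f$ is then also the identity plus an $O(r)$-bounded, $O(r)$-Lipschitz map. Consequently, for $a=C_1r$ with $C_1$ large, $\mathcal D$ consists of:

- the inner cube $[a,1-a]^d$;
- over each of its $2d$ faces, the region below an $O(r)$-Lipschitz graph of height $O(r)$;
- a remainder near the edges, of volume $O(r^2)$.

Discard the remainder. Divide each face of the inner cube into $n_0^{d-1}$ congruent cubes, and keep the tallest column in $\mathcal D$ above each one. This loses volume $O(r^2)$.

For each face, place its columns end to end, cut the result into $n_0^{d-1}$ parts of equal height, and put these back on the face. The inner cube and the $2d$ leveled slabs now fill a box with sides $1+O(r)$, except for volume $O(r^2)$ near its edges. We have used the inner cube and $O(r^{1-d})$ boxes of diameter $O(r)$. Their total surface area is $O(1)$.

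**Straightening and stacking.** Applying $rL$ turns the box into a parallelepiped with edge matrix $rL'$, where $L'$ again lies in a fixed compact set of invertible matrices. Reversing an edge if necessary, assume $\det L'>0$. By Gaussian elimination and compactness, $O(1)$ operations $v_i\mapsto v_i+sv_j$ on the columns, with $s=O(1)$, turn $L'$ into $\operatorname{diag}(1,\dots,1,\det L')$.

Each operation is realized by cutting along $O(1)$ parallel hyperplanes and translating the parts by integer multiples of the edge $rv_j$. Every convex piece is thereby divided into $O(1)$ convex pieces, none with larger surface area. The cell is thus packed into a box with cross section $[0,r)^{d-1}$, with relative waste $O(r^2)$ and total surface area $O(r^{d-1})$.

Stack these boxes along the last axis. Their total volume is at most $1+O(r^2)$. Discarding the part outside $\Sigma$ and the null set of piece boundaries leaves an injection with property 1.

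The pieces are convex in their charts and have total surface area $O(1/r)$. In a convex body, the points within distance $s$ of the boundary have volume at most $s$ times the surface area. Since chart distances and ambient distances are comparable, property 3 follows. ■
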